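# A Dichotomy for Filtering Candidate Answers over $\mathcal{EL}$ Knowledge Bases with Transitive and Reflexive Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

Combined approaches answer a conjunctive query (CQ) by evaluating it over a finite materialisation of a knowledge base (KB) and filtering the resulting candidate answers. Filtering is polynomial for $\mathcal{ELHO}$. It is NP-hard for $\mathcal{ELHO}^s$, which adds transitive and reflexive roles, but the known proof uses unboundedly many transitive roles. We determine exactly which sets of role axioms cause this hardness. If no transitive role has a strict subrole, then candidates over the standard materialisation can be filtered in polynomial time. For every other set of role axioms, we construct a *fixed* KB for which every filter over the standard materialisation is NP-hard; the smallest such KB has eight axioms and one assertion. The hardness persists over *every* finite materialisation, provided that the filter keeps all images of genuine matches. Finally, for fixed role axioms and queries with $k$ terms, we show how to filter in time $2^{O(k)}$ times a polynomial. Under the exponential time hypothesis, this is optimal in all hard cases.

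## 1 Introduction

The description logics of the $\mathcal{EL}$ family (Baader, Brandt, and Lutz 2005) are the basis of the ontology language OWL 2 EL. A prominent way to answer conjunctive queries (CQs) over their knowledge bases (KBs) is the *combined approach* (Lutz, Toman, and Wolter 2009). In its filtering variant (Lutz et al. 2013), one materialises a finite homomorphic image of the universal model, evaluates the query over it, and passes each match, called a *candidate answer*, to a filter. A database engine handles the first two steps. The filter runs once per candidate, so it should be cheap.

Stefanoni, Motik, and Horrocks (2013) gave a polynomial filter for $\mathcal{ELHO}$, and Feier et al. (2015) extended the approach to a larger class of Horn ontologies without role composition. With the role chains of OWL 2 EL, CQ answering is PSpace-complete (Stefanoni et al. 2014). Stefanoni and Motik (2015) treated the intermediate logic $\mathcal{ELHO}^s$, which has transitive and reflexive roles. Their filter runs in NP, and they proved a matching lower bound.

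That lower bound encodes a propositional formula in the KB, using two transitive roles per propositional variable. It therefore leaves room for a polynomial filter when the role axioms are fixed, when there is only one transitive role, or when there are only reflexive roles. It also leaves room for a richer materialisation whose candidates are easier to check. In this paper we determine how far such improvements can go.

In Section 3 we give a polynomial filter for *flat* KBs, in which no transitive role has a strict subrole. Such KBs may contain nominals, reflexive roles, self-restrictions, role inclusions, and any number of transitive roles. In particular, reflexivity never makes filtering hard, and transitivity does so only together with role inclusions.

In Section 4 we prove that flatness cannot be relaxed. Every non-flat set of role axioms extends, by six axioms and one assertion, to a fixed KB for which every filter over the standard materialisation is NP-hard. The familiar pair $\mathit{directPartOf}\sqsubseteq\mathit{partOf}$, $\mathsf{trans}(\mathit{partOf})$ is thus enough. Moreover, no finite materialisation of this KB, however large, avoids the hardness if the filter must keep all images of genuine matches. This rules out, for example, unfolding the model to a fixed depth or recording finitely much information about each element's ancestors.

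In Section 5 we determine the cost of the hard cases. With $r$ transitive roles and $k$ query terms, filtering takes time $2^{O((r+1)k)}$ times a polynomial. Under the exponential time hypothesis (ETH), the dependence on neither parameter can be subexponential.

Two of our arguments adapt ideas from constraint solving over trees. One subroutine of our filter repeatedly removes a possible root, as do Aho et al. (1981) and Bodirsky and Kutz (2002). Our main lower bound exploits the choice of whether two tree fragments overlap. This is also the source of NP-hardness for dominance constraints (Koller, Niehren, and Treinen 2001); see Björklund, Martens, and Schwentick (2011) for related results on CQs over trees. Our setting differs in that nominals create edges between trees, and the image of every variable in an arbitrary finite structure is prescribed.

The appendix contains the proofs of all propositions and theorems.

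## 2 Preliminaries

**The DL $\mathcal{ELHO}^s$.** We use the normal form and the rule-based semantics of Stefanoni and Motik (2015). A KB $\mathcal K$ consists of an ABox of concept and role assertions and a TBox $\mathcal T$ of axioms of the following types.

| Type | Axiom | Rules |
|---|---|---|
| 1 | $A\sqsubseteq B$ | $A(x)\to B(x)$ |
| 2 | $A\sqsubseteq\{a\}$ | $A(x)\to x\approx a$ |
| 3 | $A_1\sqcap A_2\sqsubseteq A$ | $A_1(x)\wedge A_2(x)\to A(x)$ |
| 4 | $\exists R.A_1\sqsubseteq A$ | $R(x,y)\wedge A_1(y)\to A(x)$ |
| 5 | $S\sqsubseteq R$ | $S(x,y)\to R(x,y)$, $\ \mathsf{Self}_S(x)\to\mathsf{Self}_R(x)$ |
| 6 | $\mathsf{range}(R,A)$ | $R(x,y)\to A(y)$ |
| 7 | $A_1\sqsubseteq\exists R.A$ | $A_1(x)\to\exists z.\,R(x,z)\wedge A(z)$ |
| 8 | $\mathsf{trans}(R)$ | $R(x,y)\wedge R(y,z)\to R(x,z)$ |
| 9 | $\mathsf{refl}(R)$ | $\top(x)\to R(x,x)\wedge\mathsf{Self}_R(x)$ |
| 10 | $A\sqsubseteq\exists R.\mathsf{Self}$ | $A(x)\to R(x,x)\wedge\mathsf{Self}_R(x)$ |
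| 11 | $\exists R.\mathsf{Self}\sqsubseteq A$ | $\mathsf{Self}_R(x)\to A(x)$ |

The axioms of types 5, 8, and 9 form the *RBox*. We write $\sqsubseteq^*$ for the reflexive and transitive closure of the role inclusions, and $S\equiv R$ if $S\sqsubseteq^*R\sqsubseteq^*S$. A role $T$ is *transitive* if $\mathsf{trans}(T)\in\mathcal T$. Roles in axioms of types 10 and 11 have no transitive subrole.

The rule base $\Xi_{\mathcal K}$ contains the above rules and the ABox. For all individuals, concepts, and roles of $\mathcal K$, it also contains
$$\mathsf{ind}(a),\quad A(x)\to\top(x),\quad R(x,y)\to\top(x)\wedge\top(y),\quad \mathsf{ind}(x)\wedge R(x,x)\to\mathsf{Self}_R(x).$$
We consider only satisfiable KBs, that is, those with $\Xi_{\mathcal K}\not\models\exists y.\bot(y)$.

**Queries.** A *match* of a CQ in an interpretation maps its terms to elements, respects individuals, and satisfies all atoms. Our CQs are Boolean and use only the concepts, roles, and individuals of $\mathcal K$. Answer variables are handled by substituting the individuals that a candidate assigns to them. We write $\mathcal K\models q$ if $q$ has a match in every model of $\Xi_{\mathcal K}$.

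**The standard materialisation.** Following Krötzsch, Rudolph, and Hitzler (2008), replace each rule of type 7 by $A_1(x)\to R(x,o_{R,A})\wedge A(o_{R,A})$, where $o_{R,A}$ is a fresh constant. Let $J$ be the least model of the resulting datalog program, restricted to the constants in derived concept and role facts and with equal constants merged. It is computable in polynomial time.

An element of $J$ is *named* if some individual denotes it, and *auxiliary* otherwise. Each auxiliary element $v$ is a single constant $o_{R,A}$, and we put $\rho(v)=R$. We write $u\to v$ if $\mathcal T$ contains an axiom $A_1\sqsubseteq\exists R.A$ with $A_1(u)\in J$.

**Definition 1.** The *unfolding* $U$ has as elements the words $av_1\cdots v_n$ such that $n\ge0$, $a$ is named, and $a\to v_1\to\dots\to v_n$. Let $\delta(w)$ be the last letter of $w$. A unary predicate holds of $w$ iff it holds of $\delta(w)$ in $J$. For named $b$,

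- (U0) $R(w',b)\in U$ iff $R(\delta(w'),b)\in J$.

For $w=w^-v$ with $v$ auxiliary, $R(w',w)\in U$ iff one of the following holds:

- (U1) $w'=w$ and $\mathsf{Self}_R(v)\in J$;
- (U2) $w'=w^-$ and $\rho(v)\sqsubseteq^*R$;
- (U3) $T(w',w^-)\in U$ for a transitive $T$ with $\rho(v)\sqsubseteq^*T\sqsubseteq^*R$.

We write $\preceq$ and $\prec$ for the prefix and proper prefix orders. The next proposition is a variant of the model correspondence of Stefanoni and Motik (2015).

**Proposition 1.** *The map $\delta:U\to J$ is a surjective homomorphism, and $\mathcal K\models q$ iff $q$ has a match in $U$.*

**Filters.** To obtain lower bounds that are not tied to one procedure, we use the following definition.

**Definition 2.** A *materialisation* of $\mathcal K$ is a pair $(F,h)$, where $F$ is a finite interpretation and $h:U\to F$ is a homomorphism. The *standard* one is $(J,\delta)$.

A *candidate* for $q$ is a match $\tau$ of $q$ in $F$. It is *liftable* if $\tau=h\circ\pi$ for a match $\pi$ of $q$ in $U$.

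A *filter* is a set of accepted pairs $(q,\tau)$ such that, for each $q$, some candidate is accepted iff $\mathcal K\models q$. It is *lossless* if it accepts all liftable candidates.

By Proposition 1, the liftable candidates form a lossless filter. The correctness proof of Stefanoni and Motik (2015) also proceeds through liftability.

A filter need not accept every candidate for an entailed query. That stronger task is NP-hard already in $\mathcal{EL}$. To see this, take an ABox containing a symmetric $R$-triangle and, for a further individual $a$, the assertion $A(a)$. Add the axiom $A\sqsubseteq\exists R.A$. Every graph, read as a query, has a candidate on the loop at $o_{R,A}$, but it is entailed iff it is 3-colourable.

## 3 Filtering over Flat KBs

**Definition 3.** An RBox is *flat* if $S\sqsubseteq^*T$ implies $T\sqsubseteq^*S$ for each transitive role $T$. A KB is flat if its RBox is.

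In this section we fix a flat KB, a CQ $q$, and a candidate $\tau$ in $J$, and we decide whether $\tau$ is liftable.

### 3.1 From Atoms to Arcs

An auxiliary element $v$ is *transitive* if $\rho(v)$ is a subrole of a transitive role. We partition the auxiliary elements into *kinds*. Two transitive elements have the same kind if their roles are equivalent, and every other element forms a kind of its own. By flatness, for each transitive kind $\kappa$ we can fix a transitive role $T_\kappa$ equivalent to $\rho(v)$ for all $v\in\kappa$.

We write $u\leadsto v$ if $u\to v_1\to\dots\to v_n=v$ for some $n\ge1$ and elements $v_i$ of the kind of $v$. If that kind $\kappa$ is transitive, then $u\leadsto v$ implies $T_\kappa(u,v)\in J$.

**Definition 4.** Let $w\in U$ end in a letter of kind $\kappa$. The *anchor* $\alpha(w)$ results from deleting the longest suffix of $w$ over $\kappa$.

- An element $w'$ is *above* $w$ if either $\kappa$ is transitive and $\alpha(w)\preceq w'\prec w$, or $\kappa$ is not transitive and $w'=w^-$.
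- An element $w'$ *jumps to* $w$ if $\kappa$ is transitive, $\alpha(w)$ is named, and $T_\kappa(\delta(w'),\alpha(w))\in J$.

**Proposition 2.** *In a flat KB, let $w\in U$ end in an auxiliary element $v$. Then $R(w',w)\in U$ iff*

1. *$w'=w$ and $\mathsf{Self}_R(v)\in J$, or*
2. *$\rho(v)\sqsubseteq^*R$, and $w'$ is above $w$ or jumps to $w$.*

We use this to remove role names from the query. First replace each term that $\tau$ maps to a named element by that element. We extend all maps by the identity on named elements. Then delete all unary atoms and all atoms with a named second argument, since these hold under every $\pi$ with $\delta\circ\pi=\tau$.

For each remaining atom $R(s,y)$, consider two conditions:

- (a) $\tau(s)=\tau(y)$ and $\mathsf{Self}_R(\tau(y))\in J$;
- (b) $\rho(\tau(y))\sqsubseteq^*R$.

If neither holds, we reject. If only (a) holds, we identify $s$ with $y$. If only (b) holds, we create a *strict arc* $(s,y)$. If both hold, we create a *weak arc* $(s,y)$.

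A map $\pi$ satisfies $(s,y)$ *locally* if $\pi(s)$ is above $\pi(y)$, or if the arc is weak and $\pi(s)=\pi(y)$. A *solution* is a map $\pi$ into $U$ with $\delta\circ\pi=\tau$ that satisfies each arc locally or by a jump. By Proposition 2, $\tau$ is liftable iff we have not rejected and a solution exists.

### 3.2 The Filtering Algorithm

The algorithm collects variables that must have the same anchor into *groups*. The difficulty is that a group may fit below several named elements, each of which allows different arcs to be satisfied by jumps. We show that transitivity makes these sets of arcs nested, so there is always a best choice.

**Definition 5.** Let $Y$ be a set of variables with $\tau(Y)\subseteq\kappa$, and let $\mathsf{src}(Y)$ be the set of sources of arcs into $Y$. A term $s$ is *inner* for $Y$ if $\tau(s)\in\kappa$, and *outer* otherwise. If $\kappa$ is transitive and $a$ is named, put
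$$\mathsf{tied}(Y,a)=\{s\in\mathsf{src}(Y)\mid s\ne a\text{ and }T_\kappa(\tau(s),a)\notin J\}.$$
Such an $a$ is *admissible* if each $t\in Y\cup\mathsf{tied}(Y,a)$ is inner and satisfies $a\leadsto\tau(t)$.

If an admissible element exists, then $Y$ is *rooted*. In that case, let $a_Y$ be an admissible element minimising $|\mathsf{tied}(Y,a_Y)|$, and put $\mathsf{tied}(Y)=\mathsf{tied}(Y,a_Y)$. Otherwise, and in particular if $\kappa$ is not transitive, put $\mathsf{tied}(Y)=\mathsf{src}(Y)$.

**Example 1.** Take the assertions $A(a)$ and $A(b)$ and the axioms
$$\mathsf{trans}(T),\qquad A\sqsubseteq\exists T.C,\qquad C\sqsubseteq\exists T.G,\qquad G\sqsubseteq\{a\}.$$
The only auxiliary element is $v=o_{T,C}$. The query $\exists y.T(y,y)$ with $\tau(y)=v$ yields the strict arc $(y,y)$. Both $a$ and $b$ are admissible for $\{y\}$, with $\mathsf{tied}(\{y\},a)=\emptyset$ and $\mathsf{tied}(\{y\},b)=\{y\}$. Hence $a$ is chosen. Indeed, $y\mapsto av$ is a solution and $y\mapsto bv$ is not.

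We apply two rules to the groups, recomputing $\mathsf{tied}$ after each application. The second generalises the fork rule of Stefanoni, Motik, and Horrocks (2013).

- **(merge)** If $s\in\mathsf{tied}(Y)\setminus Y$ is inner, unite $Y$ with the group of $s$.
- **(fork)** If $s,t\in\mathsf{tied}(Y)$ are distinct and outer, reject if $\tau(s)\ne\tau(t)$. Otherwise both are variables; identify them and unite their groups.

When neither rule applies, $\mathsf{tied}(Y)\setminus Y$ is empty or consists of one outer term $t_Y$. It is empty whenever $Y$ is rooted. The *dependency graph* has an edge from group $Y'$ to group $Y$ if $t_Y\in Y'$.

**Definition 6.** A *layout* of a group $Y$ of kind $\kappa$ *under* $u\in J$ assigns a nonempty word $p(y)$ over $\kappa$ to each $y\in Y$ so that the following conditions hold. If $t_Y$ exists, $p(t_Y)$ is the empty word.

1. The word $u\,p(y)$ is a $\to$-path ending in $\tau(y)$.
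2. For each arc $(s,y)$ with $s\in\mathsf{tied}(Y)$ and $y\in Y$, either the arc is weak and $p(s)=p(y)$, or $p(s)\prec p(y)$. In the latter case, the lengths differ by one unless $\kappa$ is transitive.

The only *base* of $Y$ is $a_Y$ if $Y$ is rooted, and $\tau(t_Y)$ if $t_Y$ exists. In all other cases, every element of $J$ is a base.

> **Algorithm 1.**
> 1. Construct the arcs, and put each variable into a group of its own.
> 2. Apply (merge) and (fork) exhaustively.
> 3. Reject if the dependency graph has a cycle.
> 4. Accept iff every group has a layout under one of its bases.

**Theorem 3.** *Given a flat $\mathcal{ELHO}^s$ KB, a CQ, and a candidate $\tau$ in $J$, Algorithm 1 accepts iff $\tau$ is liftable. It can be implemented in time polynomial in the combined size of the input.*

The proof uses flatness only for the roles $\rho(v)$. Strict subroles of transitive roles are therefore harmless as long as none of them occurs in an axiom of type 7.

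Stefanoni and Motik (2015) show that answering arborescent queries is NP-hard with a single transitive or reflexive role. Their KBs for this result are flat, so that hardness lies entirely in finding a liftable candidate.

## 4 Strict Subroles of Transitive Roles

Let $\mathcal R$ be an RBox that is not flat. Fix a role $S$ and a transitive role $T$ with $S\sqsubseteq^*T$ and $T\not\sqsubseteq^*S$. Either role may be reflexive, and $S$ may be transitive too. The KB $\mathcal K_{\mathcal R}$ consists of $\mathcal R$, the assertion $D_0(a)$, and the six axioms
$$N\sqsubseteq\exists S.D_i,\qquad D_i\sqsubseteq\exists T.N\qquad(i=0,1,2).$$

The unfolding is a tree that branches in three directions at each $N$-element. Using $S$ and $T$, a query can say that one element lies in a given direction below another. We use the directions below one distinguished element as three colours, and we encode an NP-hard colouring problem.

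A finer materialisation might be expected to reveal these colours. However, for every finite materialisation there is a subtree in which one pattern of images recurs below every element. The entire match can be placed on occurrences of that pattern, and its image then says nothing about the colouring.

**Theorem 4.** *Let $\mathcal R$ be an RBox that is not flat.*

1. *Every filter for the standard materialisation of $\mathcal K_{\mathcal R}$ is NP-hard.*
2. *Every lossless filter for any materialisation of $\mathcal K_{\mathcal R}$ is NP-hard.*
3. *Under ETH, none of these filters is decidable in time $2^{o(k)}\cdot|q|^{O(1)}$, where $k$ is the number of terms of $q$.*

Theorems 3 and 4 give the dichotomy.

**Corollary 5.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\mathcal R$ be an RBox. The standard materialisations of the $\mathcal{ELHO}^s$ KBs with RBox $\mathcal R$ can be filtered in polynomial time iff $\mathcal R$ is flat.*

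## 5 Exponential-Time Filtering

The procedure of Stefanoni and Motik (2015) guesses a forest on the query variables, and there can be $2^{\Omega(k\log k)}$ such forests. Dynamic programming avoids enumerating them. For every fixed RBox that is not flat, the resulting bound matches Theorem 4.

**Theorem 6.** *For an $\mathcal{ELHO}^s$ KB $\mathcal K$ with $r$ transitive roles and a CQ $q$ with $k$ terms, liftability of a candidate in $J$ is decidable in time $2^{O((r+1)k)}\cdot(|\mathcal K|+|q|)^{O(1)}$.*

When the RBox is part of the input, a variation of the reduction of Stefanoni and Motik (2015) needs only one variable. This shows that the dependence on $r$ is necessary. It also limits other materialisations without assuming losslessness.

**Theorem 7.** *CQ entailment over $\mathcal{ELHO}^s$ KBs is NP-hard for queries with one variable and one individual. Moreover:*

1. *unless $\mathrm P=\mathrm{NP}$, one cannot both compute a materialisation of each KB and filter its candidates in polynomial time;*
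2. *under ETH, the standard materialisations cannot be filtered in time $f(k)\cdot2^{o(r)}\cdot(|\mathcal K|+|q|)^{O(1)}$ for any function $f$.*

## 6 Outlook

The queries in Theorem 4 are cyclic, and we leave the classification of RBoxes for acyclic queries open. We also do not know whether losslessness can be dropped from Theorem 4(2). Finally, our lower bounds concern candidates for the original query; they do not cover approaches that first rewrite it using additional variables.

## A Proof of Proposition 1

**The map $\delta$.** By induction on datalog derivations, $\mathsf{Self}_R(u)\in J$ implies $R(u,u)\in J$. Also, $u\to v$ implies $R(u,v)\in J$ for $R=\rho(v)$. Since $J$ satisfies the RBox, induction on the length of $w$ shows that $R(w',w)\in U$ implies $R(\delta(w'),\delta(w))\in J$. So $\delta$ is a homomorphism.

The first derived fact mentioning a constant $o_{R,A}$ comes from a rule of type 7 applied to an earlier constant. Hence each auxiliary element is $\to$-reachable from a named one, and $\delta$ is surjective.

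**$U$ is a model.** The ground facts hold by definition. If the body of a rule holds in $U$, its image holds in $J$, so all unary head atoms over body variables hold in $U$. We check the remaining heads.

- Type 2 holds because $a$ is the only word ending in a named element $a$.
- Type 5 holds because (U0)–(U3) are preserved when $R$ is replaced by a superrole.
- Type 7 holds by (U0) if $o_{R,A}$ denotes a named element, and by (U2) otherwise.
- Types 9 and 10 hold by (U0) and (U1).

For type 8, let $T$ be transitive and let $T(w'',w'),T(w',w)\in U$. We prove $T(w'',w)\in U$ by induction on the length of $w$. For named $w$, apply $\delta$, transitivity in $J$, and (U0). If $w'=w$, there is nothing to prove. Otherwise (U2) or (U3) applies, so $\rho(\delta(w))\sqsubseteq^*T$, and either $w'=w^-$ or $T(w',w^-)\in U$. Using the inductive hypothesis in the second case, we get $T(w'',w^-)\in U$. Now apply (U3).

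**$U$ is universal.** Let $M$ be a model of $\Xi_{\mathcal K}$. Put $E(a)=\{a^M\}$ for each individual $a$. Let $E(o_{R,A})$ contain the elements of $M$ that satisfy $A$ and have an $R$-predecessor. Every fact derived by the datalog program has the following properties.

1. Each constant $c$ in it has $E(c)\ne\emptyset$.
2. If it is $C(c)$, then $C$ holds throughout $E(c)$. If $C=\mathsf{Self}_R$, each element of $E(c)$ also has an $R$-loop. If $C=\mathsf{ind}$, then $E(c)$ is a singleton.
3. If it is $R(c,d)$, then each element of $E(c)$ has an $R$-successor in $E(d)$, and each element of $E(d)$ has an $R$-predecessor.
4. If it is $c\approx d$, then $E(c)=E(d)$.

This follows by induction on derivations. For type 2, the nonempty set $E(c)$ is contained in $\{a^M\}$. For type 7, the witnesses supplied by $M$ lie in $E(o_{R,A})$. Types 4 and 8 use the successors in property 3, and type 6 uses the predecessors. For $\mathsf{ind}(x)\wedge R(x,x)\to\mathsf{Self}_R(x)$, properties 2 and 3 yield a loop on the single element of $E(c)$. The other rules apply to each element directly, and replacing equals by equals is covered by property 4.

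Define $g:U\to M$ by mapping named elements to their interpretations and, for $v=o_{R,A}$, mapping $wv$ to an $R$-successor of $g(w)$ that satisfies $A$. Inductively, $g(w)\in E(\delta(w))$, so such a successor exists by property 2 and the axiom witnessing $\delta(w)\to v$.

The map $g$ preserves unary atoms and (U1) by property 2, (U0) by property 3, (U2) by construction, and (U3) by induction. Thus $U$ maps homomorphically into every model. ∎

## B Proof of Proposition 2

If $v$ is not transitive, (U3) never applies and the claim restates (U1) and (U2). So let $v$ have a transitive kind $\kappa$.

By flatness, each role $T$ in (U3) is equivalent to $T_\kappa$. Hence (U2) or (U3) holds iff $\rho(v)\sqsubseteq^*R$ and
$$w'=w^-\quad\text{or}\quad T_\kappa(w',w^-)\in U.\tag{$*$}$$
We show by induction on the length of $w$ that $(*)$ holds iff $w'$ is above $w$ or jumps to $w$. Let $u=\delta(w^-)$.

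- If $u$ is named, then $\alpha(w)=w^-$, and the claim follows from (U0).
- If $u$ is auxiliary and $u\notin\kappa$, then $\alpha(w)=w^-$ and nothing jumps to $w$. Flatness gives $\rho(u)\not\sqsubseteq^*T_\kappa$, so $T_\kappa(w',w^-)$ can hold only by (U1). Both sides thus say $w'=w^-$.
- If $u\in\kappa$, then $\alpha(w)=\alpha(w^-)$. By (U1)–(U3), $(*)$ holds for $w$ iff $w'=w^-$ or $(*)$ holds for $w^-$. The inductive hypothesis gives the claim. ∎

## C Proof of Theorem 3

### C.1 The Propagation Rules

Definition 4 immediately gives the following property.

> (L) Suppose that $\pi$ satisfies an arc $(s,y)$ into $Y$ locally. If $s$ is inner, then $\alpha(\pi(s))=\alpha(\pi(y))$. If $s$ is outer, then $\pi(s)=\alpha(\pi(y))$.

**Lemma 8.** *If $b$ is admissible for $Y$, then $\mathsf{tied}(Y)\subseteq\mathsf{tied}(Y,b)$.*

*Proof.* By the choice of $a_Y$, it suffices to show that $\mathsf{tied}(Y,a)$ and $\mathsf{tied}(Y,b)$ are comparable for all admissible $a$ and $b$. Suppose that
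$$s\in\mathsf{tied}(Y,a)\setminus\mathsf{tied}(Y,b),\qquad t\in\mathsf{tied}(Y,b)\setminus\mathsf{tied}(Y,a).$$
Both terms are inner, so neither is named. Hence $J$ contains $T_\kappa(\tau(s),b)$ and $T_\kappa(\tau(t),a)$. Since $b\leadsto\tau(t)$, it also contains $T_\kappa(b,\tau(t))$. Transitivity yields $T_\kappa(\tau(s),a)\in J$, contradicting $s\in\mathsf{tied}(Y,a)$. ∎

Call a partition into groups *valid* if every solution gives the variables of each group a common anchor.

**Lemma 9.** *Let $Y$ be a group of a valid partition. Every solution satisfies each arc from $\mathsf{tied}(Y)$ into $Y$ locally.*

*Proof.* Suppose that a solution $\pi$ satisfies such an arc $(s,y)$ by a jump. Then $\kappa$ is transitive, the common anchor $b$ of $Y$ is named, and $s\notin\mathsf{tied}(Y,b)$.

We claim that $b$ is admissible. Each variable $t\in Y$ has anchor $b$, so $b\leadsto\tau(t)$. Now let $t\in\mathsf{tied}(Y,b)$. An arc from $t$ into $Y$ cannot be satisfied by a jump, so it is satisfied locally. If $t$ were outer, (L) would give $\pi(t)=b$ and hence $t=b$, which is excluded. So $t$ is inner, its anchor is $b$, and $b\leadsto\tau(t)$.

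Lemma 8 now gives $s\notin\mathsf{tied}(Y)$, a contradiction. ∎

The initial partition is valid. By Lemma 9 and (L), rule (merge) preserves validity. Likewise, every solution maps both terms in (fork) to the anchor of $Y$. So (fork) rejects only if there is no solution, and otherwise it preserves both validity and the existence or nonexistence of a solution.

Each rule application reduces the number of groups or variables and increases neither. Since $\leadsto$ is computable by graph reachability, steps 1–3 take polynomial time.

### C.2 Computing Layouts

**Lemma 10.** *Whether $Y$ has a layout under $u$ is decidable in polynomial time. If $Y$ has a transitive kind and a layout under some element, then it has one under every $u$ such that $u\leadsto\tau(y)$ for all $y\in Y$.*

*Proof.* First let $\kappa=\{v\}$ be nontransitive. A layout has the form $p(y)=v^{d(y)}$. It exists iff $u\to v$ and the following constraints have an integer solution:

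- $d(y)\ge1$ for $y\in Y$, with equality unless $v\to v$;
- $d(t_Y)=0$, if $t_Y$ exists;
- $d(y)-d(s)=1$ for each strict arc $(s,y)$ into $Y$;
- $0\le d(y)-d(s)\le1$ for each weak arc $(s,y)$ into $Y$.

These are difference constraints, which the Bellman–Ford algorithm solves in polynomial time.

Now let $\kappa$ be transitive. Arcs from $t_Y$ impose no restriction. Let $G$ be the graph on $Y$ formed by the arcs from $\mathsf{tied}(Y)\cap Y$. Layouts of a subset $X\subseteq Y$ are defined using the induced graph $G[X]$.

Let $C\subseteq Y$ be connected, ignoring directions. A *head* of $C$ is a nonempty set $Z\subseteq C$ such that, for some $v$,

1. $\tau(z)=v$ for all $z\in Z$;
2. every arc of $G[C]$ into $Z$ is weak and starts in $Z$;
3. $v\leadsto\tau(y)$ for all $y\in C\setminus Z$.

For each $v$, repeatedly deleting offending variables from $C\cap\tau^{-1}(v)$ yields the largest set satisfying conditions 1 and 2. Enlarging $Z$ preserves condition 3. Thus we can find a head in polynomial time if one exists.

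Procedure $\mathsf{peel}(X)$ considers each connected component $C$ of $G[X]$. It fails if $C$ has no head; otherwise it picks a head $Z$ and calls $\mathsf{peel}(C\setminus Z)$. The chosen heads are disjoint, so the procedure takes polynomial time. The lemma follows from two claims.

*If $Y$ has a layout, then $\mathsf{peel}(Y)$ succeeds, whichever heads it picks.* Layouts restrict to subsets, so it suffices to find a head of a connected set $C$ with a layout $p$. Choose $z\in C$ with $p(z)$ shortest. Adjacent variables receive $\preceq$-comparable words. By minimality, the property $p(z)\preceq p(y)$ therefore passes from each variable to its neighbours, and so it holds throughout $C$. The set $\{y\in C\mid p(y)=p(z)\}$ is then a head.

*If $\mathsf{peel}(X)$ succeeds and $u\leadsto\tau(y)$ for all $y\in X$, then $X$ has a layout under $u$.* Use induction on $|X|$, and treat each component $C$ separately. Let $Z$ be its chosen head, with $\tau(Z)=\{v\}$, and let $u\,m$ be a path witnessing $u\leadsto v$. By condition 3 and the inductive hypothesis, $C\setminus Z$ has a layout $p'$ under $v$. Put $p(z)=m$ for $z\in Z$ and $p(y)=m\,p'(y)$ for $y\in C\setminus Z$. By condition 2, this is a layout of $C$. ∎

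It remains to show that steps 3 and 4 accept iff a solution exists.

### C.3 Soundness

Suppose that the algorithm accepts. Process the groups in a topological order of the dependency graph. For a group $Y$ with a layout $p$ under a base $u$, choose $w_Y\in U$ with $\delta(w_Y)=u$ as follows. Take $a_Y$ if $Y$ is rooted, and $\pi(t_Y)$ if $t_Y$ exists. Otherwise take any such element, using Proposition 1. Put $\pi(y)=w_Y\,p(y)$ for $y\in Y$.

By Definition 6, $\delta\circ\pi=\tau$, and all arcs from $\mathsf{tied}(Y)$ into $Y$ are satisfied locally. If there is any other arc $(s,y)$ into $Y$, then $Y$ is rooted and $\alpha(\pi(y))=a_Y$. Either $s=a_Y$, which is above $\pi(y)$, or $T_\kappa(\tau(s),a_Y)\in J$, in which case $\pi(s)$ jumps to $\pi(y)$. So $\pi$ is a solution.

### C.4 Completeness

Let $\pi$ be a solution. By validity, each group $Y$ has a common anchor $w_Y$. By Lemma 9 and (L), $w_Y=\pi(t_Y)$ whenever $t_Y$ exists. Anchors thus become strictly longer along dependency edges, and step 3 does not reject.

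By Lemma 9, deleting the prefix $w_Y$ from each $\pi(y)$ gives a layout of $Y$ under $\delta(w_Y)$. If $Y$ is not rooted, this element is a base. If $Y$ is rooted, admissibility and Lemma 10 provide a layout under $a_Y$. Hence step 4 accepts. ∎

## D Proof of Theorem 4

### D.1 A Colouring Problem

A *switch system* has variables ranging over $\{0,1,2\}$. Its constraints have the form $y=i$ or $\mathsf{sw}_{ij}(y,y')$ with $i\ne j$, where
$$\mathsf{sw}_{ij}(y,y')\quad\text{means}\quad y=y'\ \text{ or }\ (y,y')=(i,j).$$

**Lemma 11.** *From a 3CNF formula $\varphi$ with $n$ variables and $m$ clauses, one can compute in polynomial time an equisatisfiable switch system with $O(n+m)$ variables and constraints.*

*Proof.* Let $\{i,j,\ell\}=\{0,1,2\}$. The condition $y\ne i$ is expressed by $z=j$ and $\mathsf{sw}_{j\ell}(z,y)$, with $z$ fresh.

Let $\mu_{ij}$ send $i$ to $j$ and fix the other two values. Then $y'=\mu_{ij}(y)$ is expressed by $\mathsf{sw}_{ij}(y,y')$ and $y'\ne i$. Hence we can express the functions
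$$\chi_0=\mu_{20}\circ\mu_{01}\circ\mu_{12},\qquad\chi_1=\mu_{20},\qquad\chi_2=\mu_{21}\circ\mu_{10}.$$
Each $\chi_i$ sends $i$ to $1$ and the other two values to $0$.

For each propositional variable $p$, introduce $y_p\ne2$ and $y_{\neg p}=\chi_0(y_p)$. For each clause $l_0\vee l_1\vee l_2$, introduce a variable $s$ and require $\mathsf{sw}_{01}(\chi_i(s),y_{l_i})$ for $i=0,1,2$. On $\{0,1\}$, the relation $\mathsf{sw}_{01}$ is $\le$. So these constraints say exactly that the literal selected by $s$ is true. ∎

### D.2 The Unfolding of $\mathcal K_{\mathcal R}$

Write $o=o_{T,N}$ and $o_i=o_{S,D_i}$. The $\to$-edges are $a\to o$, $o\to o_i$, and $o_i\to o$. In $J$, concept $N$ holds only at $o$, and $D_i$ holds only at $o_i$, except that $D_0$ also holds at $a$. Every role edge into $a$ is a loop. We call the words ending in $o$ *hubs*.

**Lemma 12.** *For distinct $w',w\in U$, we have $T(w',w)\in U$ iff $w'\prec w$. If $w'$ is a hub and $w$ ends in $o_i$, then $S(w',w)\in U$ iff $w=w'o_i$.*

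*Proof.* By induction on Definition 1, every role atom $R(w',w)\in U$ satisfies $w'\preceq w$. Conversely, each parent is connected to its children by $T$, and $T$ is transitive.

For the second claim, (U2) gives $S(w',w'o_i)$. Conversely, suppose that $S(w',w)\in U$. Case (U1) is impossible, and (U2) gives $w'=w^-$. In case (U3), $T'(w',w^-)\in U$ for some $T'\sqsubseteq^*S$. Here $w^-$ is a hub and $\rho(o)=T\not\sqsubseteq^*T'$. So this atom holds by (U1), and again $w'=w^-$. ∎

### D.3 Construction of $q_\varphi$

An *$N$-variable* $x$ comes with the atom $N(x)$, and a *$D_i$-variable* $y$ comes with the atom $D_i(y)$. For $N$-variables $x$ and $z$, let $x<_iz$ abbreviate $S(x,x')\wedge T(x',z)$, where $x'$ is a fresh $D_i$-variable.

Take the switch system for $\varphi$. The query $q_\varphi$ has an $N$-variable $t$ and the following atoms.

- Each variable $y$ of the system becomes a $D_0$-variable, with the atom $T(t,y)$.
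- Each constraint $y=i$ contributes $T(y,z)\wedge(t<_iz)$, with a fresh $N$-variable $z$.
- Each constraint $\mathsf{sw}_{ij}(y,y')$ contributes
$$T(y,z)\wedge T(y',z')\wedge(x<_iz)\wedge(x<_jz'),$$
with fresh $N$-variables $x$, $z$, and $z'$.

The query has $O(n+m)$ variables and atoms.

A candidate in $J$ must send all $N$-variables to $o$. Each $D_i$-variable has an incoming atom from an $N$-variable, so it cannot go to $a$ and must go to $o_i$. Hence $q_\varphi$ has at most one candidate in $J$. By Lemma 12, under any match $\pi$ in $U$, the formula $x<_iz$ says that $\pi(x)o_i\prec\pi(z)$.

**Lemma 13.** *If $\mathcal K_{\mathcal R}\models q_\varphi$, then $\varphi$ is satisfiable.*

*Proof.* Let $\pi$ be a match in $U$. Each variable $y$ of the system satisfies $\pi(t)\prec\pi(y)$, so there is a unique colour $c(y)$ with $\pi(t)o_{c(y)}\preceq\pi(y)$.

For a constraint $y=i$, the word $\pi(z)$ extends both $\pi(y)$ and $\pi(t)o_i$. Hence $c(y)=i$.

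For a constraint $\mathsf{sw}_{ij}(y,y')$, the longest common prefix of $\pi(z)$ and $\pi(z')$ is $\pi(x)$, after which they continue with $o_i$ and $o_j$. If $c(y)\ne c(y')$, this prefix is also $\pi(t)$, after which they continue with $o_{c(y)}$ and $o_{c(y')}$. Hence $(c(y),c(y'))=(i,j)$. So $c$ solves the system. ∎

### D.4 Construction of the Candidate

Fix any materialisation $(F,h)$. The *profile* of a hub $w$ is the tuple
$$\big(h(w),\,h(wo_0),\,h(wo_1),\,h(wo_2)\big).$$
We use the standard pigeonhole argument for finitely coloured trees. For $w\in U$, let $P(w)$ be the set of profiles of hubs extending $w$. This set is finite and nonempty, and it can only shrink when $w$ is extended. Choose $w_*$ with $|P(w_*)|$ least. Fix $(e,e_0,e_1,e_2)\in P(w_*)$, and let $H$ be the set of hubs that extend $w_*$ and have this profile. Then

> (D) every element of $U$ extending $w_*$ has an extension in $H$.

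Let $\tau_\varphi$ send every $N$-variable to $e$ and every $D_i$-variable to $e_i$. These four elements do not depend on $\varphi$, so $(q_\varphi,\tau_\varphi)$ is computable from $\varphi$ in polynomial time.

**Lemma 14.** *The map $\tau_\varphi$ is a candidate for $q_\varphi$. If $\varphi$ is satisfiable, then $\tau_\varphi$ is liftable.*

*Proof.* Take $w\in H$ and, by (D), hubs $w_i\in H$ extending $wo_i$ for $i=0,1,2$. Then $U$ contains
$$N(w),\quad D_i(wo_i),\quad S(w,wo_i),\quad T(w,wo_i),\quad T(wo_i,w_i).$$
Applying $h$ shows that $F$ contains $N(e)$, $D_i(e_i)$, $S(e,e_i)$, $T(e,e_i)$, and $T(e_i,e)$. Every atom of $\tau_\varphi(q_\varphi)$ is among these, so $\tau_\varphi$ is a candidate.

Now let $c$ solve the switch system. Put $\pi(t)=w$, and put $\pi(y)=w_{c(y)}o_0$ for each variable $y$ of the system. We place the other $N$-variables using (D).

- For a constraint $y=i$, choose $\pi(z)\in H$ extending $\pi(y)$.
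- For $\mathsf{sw}_{ij}(y,y')$ with $(c(y),c(y'))=(i,j)$, put $\pi(x)=w$. Choose $\pi(z),\pi(z')\in H$ extending $\pi(y)$ and $\pi(y')$, respectively.
- For $\mathsf{sw}_{ij}(y,y')$ with $c(y)=c(y')$, choose $\pi(x)\in H$ extending $\pi(y)=\pi(y')$. Choose $\pi(z),\pi(z')\in H$ extending $\pi(x)o_i$ and $\pi(x)o_j$, respectively.

Finally, send the fresh variable of each abbreviation $x<_iz$ to $\pi(x)o_i$. By Lemma 12, $\pi$ is a match. It sends every $N$-variable into $H$ and every $D_i$-variable to the $o_i$-child of a hub in $H$. Hence $h\circ\pi=\tau_\varphi$. ∎

By Lemmas 13 and 14, a lossless filter accepts $(q_\varphi,\tau_\varphi)$ iff $\varphi$ is satisfiable. This proves claim 2. For the standard materialisation, $\tau_\varphi$ is the only candidate, so the same equivalence holds for every filter. This proves claim 1.

Under ETH, satisfiability of 3CNF formulas is not decidable in time $2^{o(n+m)}$ (Impagliazzo, Paturi, and Zane 2001). Since $k=O(n+m)$, claim 3 follows. ∎

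## E Proof of Theorem 6

As in Section 3.1, replace the terms mapped to named elements by those elements. Delete the unary atoms and the atoms with a named second argument. Neither step uses flatness. Let $W$ be the resulting set of terms and $V\subseteq W$ its variables.

A *state* is a triple $(u,Z,B)$, where $u\in J$, $Z\subseteq W$, and $B$ assigns a set $B_T\subseteq W$ to each transitive role $T$. Given $\pi$ with $\delta\circ\pi=\tau$, the state of $w\in U$ has
$$u=\delta(w),\qquad Z=\{s\in W\mid\pi(s)=w\},\qquad B_T=\{s\in W\mid T(\pi(s),w)\in U\}.$$
By (U0), the state $\sigma_a$ of a named element $a$ depends only on $\tau$.

There is a *step* from $(u,Z,B)$ to $(v,Z',B')$ if the following conditions hold.

1. We have $u\to v$ and $Z'\subseteq\tau^{-1}(v)$.
2. Each $B'_T$ is the smallest set that contains $Z'$ if $\mathsf{Self}_T(v)\in J$, and contains $Z\cup B_T$ if $\rho(v)\sqsubseteq^*T$.
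3. Each atom $R(s,y)$ with $y\in Z'$ satisfies one of the following:
   - $s\in Z'$ and $\mathsf{Self}_R(v)\in J$;
   - $s\in Z$ and $\rho(v)\sqsubseteq^*R$;
   - $s\in B_T$ for a transitive $T$ with $\rho(v)\sqsubseteq^*T\sqsubseteq^*R$.

By (U1)–(U3), if $\pi$ is a match, then there is a step from the state of each element to the state of each of its children.

Let $\mathsf{Below}$ be the least set of pairs $(\sigma,Y)$, with $\sigma$ a state and $Y\subseteq V$, that is closed under these rules.

- It contains every pair $(\sigma,\emptyset)$.
- If it contains $(\sigma,Y_1)$ and $(\sigma,Y_2)$ with $Y_1\cap Y_2=\emptyset$, then it contains $(\sigma,Y_1\cup Y_2)$.
- If there is a step from $\sigma$ to $\sigma'=(v,Z',B')$, and it contains $(\sigma',Y)$ with $Y\cap Z'=\emptyset$, then it contains $(\sigma,Y\cup Z')$.

We claim that $\tau$ is liftable iff $V$ is a disjoint union of sets $Y_a$, one for each named $a$, with $(\sigma_a,Y_a)\in\mathsf{Below}$.

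Suppose that $\pi$ lifts $\tau$. Induction from the leaves of the finite prefix closure of $\pi(V)$ shows that $\mathsf{Below}$ pairs the state of each $w$ with $\{y\mid w\prec\pi(y)\}$. The named elements then give the required sets.

Conversely, unfold derivations of the pairs $(\sigma_a,Y_a)$ into a finite forest of states. Its roots are the states $\sigma_a$, its edges are steps, and each variable lies in the second component of exactly one vertex. Map each vertex to the word of first components along its path from the root. Let $\pi(y)$ be the word of the vertex containing $y$.

Consider a vertex $(u,Z,B)$ with word $w$. Then $\pi(s)=w$ for $s\in Z$. By induction from the roots, using (U0) and condition 2, we also have $T(\pi(s),w)\in U$ for $s\in B_T$. These implications remain true if two vertices receive the same word. Condition 3 and (U1)–(U3) now show that $\pi$ is a match, and condition 1 gives $\delta\circ\pi=\tau$.

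There are at most $|J|\cdot2^{(r+2)k}$ pairs, and $\mathsf{Below}$ is computable in time polynomial in this number and the input size. To find the sets $Y_a$, process the named elements one at a time and record which subsets of $V$ can be covered so far. The stated bound follows. ∎

## F Proof of Theorem 7

Let $\varphi$ be a 3CNF formula with variables $p_1,\dots,p_n$, where $n\ge2$, and clauses $C_1,\dots,C_m$. Use roles $S_l$ and $T_l$ for each literal $l$, and a role $R_j$ for each clause. The KB contains $A_0(a)$ and the following axioms:

- $A_{i-1}\sqsubseteq\exists S_l.A_i$ for $1\le i\le n$ and $l\in\{p_i,\neg p_i\}$;
- $\mathsf{trans}(T_l)$ for each literal $l$;
- $S_{l'}\sqsubseteq T_l$ whenever $l'$ is not the complement of $l$;
- $T_l\sqsubseteq R_j$ whenever $l\in C_j$.

The elements of $U$ satisfying $A_n$ correspond to the truth assignments. Let $w$ be such an element. By (U2) and (U3), $T_l(a,w)\in U$ iff no edge of $w$ is generated by the complement of $l$, that is, iff the assignment makes $l$ true. Since $n\ge2$, we have $R_j(a,w)\in U$ iff $T_l(a,w)\in U$ for some $l\in C_j$. Hence the KB entails
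$$\exists y.\;A_n(y)\wedge\bigwedge_{j=1}^mR_j(a,y)$$
iff $\varphi$ is satisfiable.

In any materialisation $(F,h)$, this query has at most one candidate per element of $F$. Computing $F$ and filtering all these candidates therefore decides satisfiability, which proves claim 1. In $J$ there are at most two candidates, while $k=2$ and $r=2n$. A filter as in claim 2 would thus decide satisfiability in time $2^{o(n)}\cdot|\varphi|^{O(1)}$, contradicting ETH. ∎
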